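\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{procedure}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}

\title{Confidence Boosting Needs Almost No Extra Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm with small expected risk can be a poor PAC learner, as Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy showed for the one-inclusion graph algorithm. The standard remedy multiplies the sample size by $\log(1/\delta)$, and the known additive conversions require a leave-one-out bound on every sample. We show that almost none of the additional examples has to be labeled. For \emph{any} algorithm, \emph{any} bounded loss, and \emph{any} distribution with a finite label set $\Y$, expected risk $\varepsilon$ from $n$ examples can be turned into risk $2\varepsilon$ with probability $1-\delta$ using
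\[
n+O\left(\sqrt{\frac{n\log(1/\delta)\log(|\Y|/\varepsilon)}{\varepsilon}}+\frac{\log(|\Y|/(\varepsilon\delta))}{\varepsilon}\right)
\]
labeled examples and about $n\log(1/\delta)$ unlabeled ones. A version with additive slack covers improper agnostic learners, whose excess risk can be negative.

We also prove a matching lower bound. This determines, up to a constant factor, the worst-case gap between the in-expectation and PAC sample complexities of learning under a fixed distribution. In particular, for binary labels the additive form of the optimal PAC bound holds for every class and every distribution up to a factor $\sqrt{\log(1/\varepsilon)}$, and for some of them no algorithm avoids this factor.
\end{abstract}

\section{Introduction and main results}

A learning algorithm can be judged by its average risk, or by its risk on all but a $\delta$ fraction of the training samples. Guarantees of the first kind are often easier to prove, while the PAC model asks for the second. For distribution-free learning of a binary class of VC dimension $d$, both are well understood. The one-inclusion graph algorithm of Haussler, Littlestone, and Warmuth \cite{HLW94} reaches expected error $\varepsilon$ with $d/\varepsilon$ examples, and by the result of Hanneke \cite{Han16} the PAC sample complexity is
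\begin{equation}\label{eq:additive}
\Theta\left(\frac{d}{\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right).
\end{equation}
The cost of confidence is thus \emph{added} to the cost of learning in expectation.

Warmuth \cite{War04} conjectured that the one-inclusion graph algorithm itself attains \eqref{eq:additive}. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ23a} refuted this with orientations for which Markov's inequality is tight. An in-expectation guarantee therefore has to be converted, and they identified two defects of the standard conversion, which runs the algorithm on $\log(1/\delta)$ disjoint samples and keeps the best output. Its cost is multiplicative. It also relies on Markov's inequality, which does not apply to the possibly negative excess risk of an improper learner.

Both defects have since been removed for predictors with a leave-one-out bound that holds on \emph{every} sample \cite{ACSZ23b,DKY25}. This requirement excludes guarantees that depend on the distribution, such as those for a fixed marginal or under a noise condition. The general problem is the following.

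\begin{question}
Suppose we know only that an algorithm has small expected risk on the distribution at hand. How much more data is needed to obtain nearly the same risk with probability $1-\delta$?
\end{question}

If all examples are counted alike, the factor $\log(1/\delta)$ cannot be avoided (Proposition~\ref{prop:unlabeled} below). We show that this factor can be paid entirely in \emph{unlabeled} examples, and we determine how many additional labels are needed.

Let $D$ be a distribution on $\X\times\Y$, where $2\le|\Y|<\infty$. Let $L_D(h)$ be the risk of a hypothesis $h$ under a loss with values in $[0,1]$. For an algorithm $A$ that uses $n$ examples, write
\[
r_D=\E_{S\sim D^n}\,L_D(A(S)).
\]
Our bounds involve an upper bound $R$ on the expected risk, a slack $\alpha$ with $0<\alpha\le R\le1$, and a confidence parameter $\delta\in(0,1/2]$. We use the abbreviations
\begin{equation}\label{eq:params}
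\kappa=\frac{\alpha^2}{R},\qquad K=\log\frac4\delta,\qquad \Lambda=\log\frac{2|\Y|}{\kappa}.
\end{equation}
The two cases to keep in mind are the realizable one, where $\kappa=\alpha=R=\varepsilon$, and the agnostic one, where $R=1$ and $\kappa=\alpha^2$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For any possibly randomized algorithm $A$ that uses $n$ examples, and any $\alpha,R,\delta$ as above, there is an algorithm that calls $A$ as a black box, uses at most
\[
n+C\left(\sqrt{\frac{nK\Lambda}{\kappa}}+\frac{K+\Lambda}{\kappa}\right)\ \text{labeled}
\qquad\text{and}\qquad
C\,\frac R\alpha\left(n+\log\frac2\alpha\right)K\ \text{unlabeled}
\]
examples, and outputs a hypothesis $\widehat h$ such that for every distribution $D$ with $r_D\le R$, with probability at least $1-\delta$,
\[
L_D(\widehat h)\le r_D+\alpha .
\]
\end{theorem}

No hypothesis class appears in the statement, and the coefficients of $n$ and of $r_D$ are both one. If $n=d/\kappa$ for some complexity parameter $d$, then the number of labels is $(1+o(1))n$ whenever $K\Lambda=o(d)$. Since any benchmark can be subtracted from both sides of the conclusion, the theorem applies to the excess risk regardless of its sign.

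Our second result shows that the number of additional labels is optimal. It applies to all algorithms, including those that know the marginal distribution and never call $A$. Here the loss is the zero-one loss and $L_D^\star$ is the Bayes risk.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\alpha,\delta\le c$, $\alpha\le R\le 1$, $|\Y|\ge2$, and $n\ge1/\kappa$. There is a finite family of distributions with a common marginal on $\X$, all noiseless if $R\le20\alpha$, such that:
\begin{enumerate}
\item some algorithm using $n$ examples has $r_D\le L^\star_D+\alpha\le R$ for every $D$ in the family;
\item any algorithm that achieves risk at most $L_D^\star+2\alpha$ with probability at least $1-\delta$, for every $D$ in the family, uses at least
\[
n+c\left(\min\left\{\sqrt{\frac{nK\Lambda}{\kappa}},\ nK\right\}+\frac K\kappa\right)
\]
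labeled examples.
\end{enumerate}
\end{theorem}

For $n\ge\Lambda/\kappa$ we have $\Lambda/\kappa\le\sqrt{nK\Lambda/\kappa}\le nK$. In this range the two theorems give the same number of additional labels, up to a constant factor.

Unlabeled examples are free in the fixed-distribution model of Benedek and Itai \cite{BI91}. There the marginal $P$ is known and the labels come from an unknown member of a class $\F\subseteq\Y^\X$. Let $m_{\E}(\varepsilon)$ be the least sample size with which some algorithm has expected error at most $\varepsilon$ for every target. Let $m(\varepsilon,\delta)$ be the least sample size that gives error at most $\varepsilon$ with probability at least $1-\delta$.

\begin{corollary}\label{cor:fixed}
Let $\Lambda=\log(2|\Y|/\varepsilon)$. Every pair $(\F,P)$ with $m_{\E}(\varepsilon)\le n$ satisfies
\[
m(2\varepsilon,\delta)\le n+C\left(\min\left\{\sqrt{\frac{nK\Lambda}{\varepsilon}},\ nK\right\}+\frac K\varepsilon\right).
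\]
For all $\varepsilon,\delta\le c$ and $n\ge1/\varepsilon$, some such pair satisfies the reverse inequality with $c$ in place of $C$. In particular, for binary labels and $\varepsilon\le c$,
\[
\sup_{\F,\,P,\,\delta}\ \frac{m(2\varepsilon,\delta)}{m_{\E}(\varepsilon)+\log(1/\delta)/\varepsilon}=\Theta\left(\sqrt{\log(1/\varepsilon)}\right).
\]
\end{corollary}

So the additive form \eqref{eq:additive} is nearly, but not exactly, a general law. In \cite{ACSZ23a} it fails because of a particular algorithm. In the examples of Theorem~\ref{thm:lower} it fails for every algorithm.

Finally, when the marginal is unknown, order $n\log(1/\delta)$ examples of some kind are necessary.

\begin{proposition}\label{prop:unlabeled}
Let $\varepsilon\le1/20$, $\delta<1/4$, and $n\ge6$. There is a family of noiseless distributions with binary labels on which $n$ examples suffice for expected error $\varepsilon$, while error $2\varepsilon$ with probability $1-\delta$ requires more than $n\log(1/\delta)/12$ examples, labeled and unlabeled together.
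\end{proposition}

\subsection{Proof overview}

We sketch the realizable case. Our algorithm builds many training samples for $A$, each consisting of part of the labeled data and a few unlabeled points with \emph{guessed} labels. It then selects among the outputs on a validation set. Selecting among $e^{\Delta}$ hypotheses costs about $\Delta/\varepsilon$ labels, so the task is to keep the amount of guessing small.

Suppose that this fails on a set $B$ of labeled samples of probability $e^{-K}$. Conditioned on $B$, the sample is no longer i.i.d., but its law is within relative entropy $K$ of the i.i.d.\ law. We get a contradiction if we can \emph{repair} the conditioned sample, that is, turn it into an exactly i.i.d.\ sample by modifications that are cheap to guess. The repair may depend on $B$ and $D$, because it is used only in the analysis.

The first idea is to use Marton's transportation inequality \cite{Mar86}, which repairs the sample by changing about $\sqrt{nK}$ points. This many changes can be necessary, for instance when $B$ shifts the frequency of one half of the domain. Guessing them costs at least $\sqrt{nK}/\varepsilon$ labels. For $n=d/\varepsilon$ and small $\varepsilon$, this is far more than $n$.

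We instead start with a slightly larger sample and discard an $\eta$ fraction of it. Let $q$ be the conditional density of the next labeled example with respect to $D$. Wherever $q\ge1-\eta$, rejection sampling removes the distortion without any new point. New points are needed only where $q<1-\eta$, and such deep deficits are expensive in relative entropy. As a result, only $O(K/\eta)$ points have to be inserted on average. We take them from a pool of $O(n)$ unlabeled points, at a guessing cost of about $\Lambda$ each. The total overhead is of order
\[
\eta n+\frac{K\Lambda}{\eta\varepsilon},
\]
and the best $\eta$ gives the square root in Theorem~\ref{thm:upper}. A given pool works with constant probability, so we try $O(K)$ independent pools. This is the only place where the classical factor appears.

For the lower bound, we hide the target behind two sources of information. The first is steady and yields about $\varepsilon$ bits per example. The second consists of rare labels, each worth about $\Lambda$ bits. With probability $\delta$ the sample contains too few rare labels, and the missing information takes many examples to recover.

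Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, Corollary~\ref{cor:fixed}, and Proposition~\ref{prop:unlabeled}.

\section{Related work and discussion}\label{sec:related}

\paragraph{Conversions from leave-one-out bounds.}
Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ23b} obtained additive high probability bounds for symmetric predictors whose leave-one-out error is bounded on every realizable sample. Dughmi, Kalayci, and York \cite{DKY25} extended this to agnostic learning with bounded losses, and Mathiasen, Qian, and Zhivotovskiy \cite{MQZ26} derived an optimal agnostic PAC bound from a leave-one-out inequality. These conversions need no unlabeled data. A distribution-free learner can itself be turned into a leave-one-out learner, at a constant cost in the realizable case and at the cost of a factor $1/\alpha$ in the agnostic case \cite{ADDST24}. That reduction runs the learner on empirical distributions, so it is unavailable when the guarantee holds only for $D$.

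\paragraph{Confidence boosting.}
Repetition followed by validation goes back to \cite{HKLW91,HLW94}. In the setting of Theorem~\ref{thm:upper} it uses $O(nKR/\alpha)$ labeled examples for training. The factor $R/\alpha$ comes from applying Markov's inequality to the risk in place of the excess risk. Theorem~\ref{thm:upper} uses about the same number of examples and leaves almost all of them unlabeled. The difficulty caused by negative excess risk was highlighted by Mourtada, Va\v{s}kevi\v{c}ius, and Zhivotovskiy \cite{MVZ21}.

\paragraph{Fixed distributions and unlabeled data.}
Benedek and Itai \cite{BI91} bounded the sample complexity for a fixed distribution from above and below by metric entropy. For binary labels, their two bounds together convert a learner with $n$ examples into a PAC learner with $O((n+K)/\varepsilon)$ examples and error $O(\varepsilon)$. Bshouty, Li, and Long \cite{BLL09} proved an additive upper bound in terms of the doubling dimension. The closest algorithmic precedent is the reduction of Hopkins, Kane, Lovett, and Mahajan \cite{HKLM22}, which runs a learner on all labelings of an unlabeled sample and then validates. The idea of guessing labels and validating is theirs. Guessing all $n$ labels costs a factor $1/\kappa$ in general, and our contribution is to show how few guesses suffice.

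\paragraph{Origins of the techniques.}
Conditioning on the bad event and coupling one coordinate at a time is Marton's method \cite{Mar86}. That a change of density improves one-sided concentration is familiar from sprinkling arguments and from Talagrand's inequalities for the two-point space \cite{Tal95}. We need in addition an exactly i.i.d.\ output and a sharp bound on the relative entropy of the coupling. The passage from relative entropy to a selection rule is PAC-Bayesian \cite{Cat07}. The lower bound uses random coding and the information-spectrum converse \cite{VH94}, and its square-root term is analogous to channel dispersion \cite{PPV10}.

\paragraph{Limitations.}
With the optimal number of labels, our algorithm makes $\exp(O((R/\alpha)(K+\Lambda+\sqrt{nK\Lambda\kappa})))$ calls to $A$. Remark~\ref{rem:efficient} gives a realizable version with polynomially many calls and more labels. We do not treat unbounded losses. Our algorithm is also not a one-inclusion graph algorithm, so it does not decide whether some orientation of out-degree at most $d$ attains \eqref{eq:additive}.

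\section{Preliminaries and notation}\label{sec:prelim}

The instance space $\X$ is countable, the label set $\Y$ is finite and contains $0$ and $1$, and $\Z=\X\times\Y$. Hypotheses belong to an arbitrary set. A loss assigns a value $\ell(h,z)\in[0,1]$ to a hypothesis $h$ and an example $z\in\Z$, and $L_D(h)=\E_{z\sim D}\,\ell(h,z)$. An unlabeled example is an independent draw from the marginal of $D$ on $\X$. For a randomized algorithm, we assume that the loss of its output is measurable in its random seed. Sample sizes are positive integers, logarithms are natural, $[M]=\{1,\dots,M\}$, and $x_+=\max\{x,0\}$.

We write $\KL$ for relative entropy, and $\kl(a\|b)$ for the relative entropy between Bernoulli laws with means $a$ and $b$. For probability measures $\pi,\pi_0$, a bounded function $f$, and an event $E$, we use the standard inequalities
\begin{gather}
-\log\E_{\pi_0}e^{-f}\le\E_\pi f+\KL(\pi\|\pi_0),\label{eq:gibbs}\\
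\pi(E)\log\frac1{\pi_0(E)}\le\KL(\pi\|\pi_0)+\log2.\label{eq:change}
\end{gather}

Let $\psi(x)=x\log x-x+1$ for $x\ge0$. The ratio $\psi(1+y)/y^2=\int_0^1\frac{1-s}{1+sy}\,ds$ is nonincreasing on $[-1,\infty)$. In particular,
\begin{equation}\label{eq:psi}
y^2/2\le\psi(1+y)\le y^2\qquad\text{for }-1\le y\le0.
\end{equation}

Let $\widehat L(h)$ be the empirical risk of a fixed $h$ on $m$ independent examples, and let $\theta\in(0,1]$ and $s>0$. Each of the inequalities
\begin{equation}\label{eq:chernoff}
(1-\theta)L_D(h)\le\widehat L(h)+\frac{s}{m\theta},\qquad
\widehat L(h)\le(1+\theta)L_D(h)+\frac{s}{m\theta}
\end{equation}
fails with probability at most $e^{-s}$. This is Chernoff's bound, obtained from $e^{\pm\theta x}\le1+(\pm\theta+\theta^2)x$ for $x\in[0,1]$.

\section{The boosting algorithm}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. For a positive integer $t$, to be chosen later, put
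\[
N=n+2t,\qquad \rho=\frac{n}{n+t},\qquad \eta=1-\rho,\qquad \tau=\frac{\rho}{1+\rho},\qquad \beta=\frac{\kappa\eta}{2}.
\]
These parameters satisfy
\begin{equation}\label{eq:identities}
\frac\rho\eta=\frac nt,\qquad \frac1\eta=1+\frac nt,\qquad \rho N=n+\eta n\le2n,\qquad \tau=(1-\tau)\rho .
\end{equation}
The basic step is a random \emph{trial}, which assembles one training sample for $A$.

\begin{procedure}[One trial]\label{alg:trial}
The input is a labeled sample $S=(S_1,\dots,S_N)$ and a sequence $V$ of unlabeled points, called the pool.
\begin{enumerate}
\item Draw independent $g_1,\dots,g_N$ with $\Pr[g_i=k]=(1-\tau)\tau^k$ for $k\ge0$. Each has mean $\rho$.
\item Form the \emph{main list}: $g_1$ pool points, then $S_1$, then $g_2$ pool points, then $S_2$, and so on up to $S_N$. Follow it with a \emph{reserve} of $n$ more pool points. Pool points are taken from $V$ in order. If $V$ is too short, output a fixed default hypothesis and stop.
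\item Give each of these pool points an independent, uniformly random label.
\item In the main list, independently keep each $S_i$ with probability $\rho$ and each pool point with probability $\beta$. Keep the whole reserve.
\item Run $A$ on the first $n$ kept examples and output the result.
\end{enumerate}
\end{procedure}

Let $\pi_0$ be the law of the random choices in a trial: the counts $g_i$, the labels, the keep decisions, and the seed of $A$. It does not depend on the input. We will repair a conditioned sample by changing $\pi_0$. The next lemma bounds the cost of changing a single decision.

\begin{lemma}\label{lem:pointwise}
For $q\ge0$, let $a(q)=\min\{1,\rho/q\}$, with $a(0)=1$, and let $u(q)=(1-q/\rho)_+$. Then
\[
q\,\kl(a(q)\|\rho)\le\frac{2\psi(q)}{\eta}
\qquad\text{and}\qquad
\kl(u(q)\|\beta)+u(q)\log|\Y|\le\frac{4\Lambda\psi(q)}{\eta}+\kappa\eta .
\]
\end{lemma}

\begin{proof}
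We start with the first inequality. If $q\ge\rho$, put $y=q-1\ge-\eta$. Direct computation gives
\[
q\,\kl(\rho/q\,\|\,\rho)=(q-\rho)\log\frac{q-\rho}{\eta}-q\log q=\eta\,\psi(1+y/\eta)-\psi(q).
\]
We have $\psi(1+y/\eta)\le2\psi(1+y)/\eta^2$. For $y\ge0$ this follows from the monotonicity of $\psi(1+y)/y^2$, and for $y<0$ it follows from \eqref{eq:psi}. Since $\psi\ge0$, this settles the case $q\ge\rho$. If $q<\rho$, the left side equals $q\log(1/\rho)\le\rho\log(1/\rho)\le\eta$, while $\psi(q)\ge\eta^2/2$ by \eqref{eq:psi}.

For the second inequality, write $u=u(q)$. If $u>0$, then $1-q>\eta$ and $u\le1-q$. Hence both $u$ and $u^2/\eta$ are at most $(1-q)^2/\eta\le2\psi(q)/\eta$. The bound $2\psi(q)/\eta$ also holds when $u=0$. As $\beta\le1/2$, we have $\kl(u\|\beta)\le u\log(u/\beta)+2\beta$. Therefore
\[
\kl(u\|\beta)+u\log|\Y|\le u\Lambda+u\log\frac u\eta+\kappa\eta\le u\Lambda+\frac{u^2}{\eta}+\kappa\eta .
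\]
The claim follows because $\Lambda\ge1$.
\end{proof}

The following lemma is the core of the proof. For the analysis, we let the pool be infinite and attach to its points their true labels, which the trial does not see.

\begin{lemma}[Repairing a conditioned sample]\label{lem:repair}
Let $B\subseteq\Z^N$ satisfy $D^N(B)\ge e^{-K}$, and let $S\sim D^N(\cdot\mid B)$. Let $\overline V$ be an infinite i.i.d.\ sequence from $D$, independent of $S$, whose instances form the pool. There is a law $\pi=\pi_{S,\overline V}$ for the choices of a trial such that:
\begin{enumerate}
\item[(i)] the counts $g_i$ have the same law as under $\pi_0$;
\item[(ii)] over the randomness of $S$, $\overline V$, and the choices, the sample given to $A$ has law exactly $D^n$, and the seed of $A$ has its original law and is independent of this sample;
\item[(iii)] $\displaystyle \E\,\KL(\pi\|\pi_0)\le2K+\Lambda+\frac{7K\Lambda n}{t}+2\kappa t$.
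\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_i(\cdot)$ be the density, with respect to $D$, of the conditional law of $S_i$ given $S_1,\dots,S_{i-1}$. Since $\E_{z\sim D}\,q_i(z)=1$, the chain rule for relative entropy gives
\begin{equation}\label{eq:budget}
\sum_{i=1}^N\E\,\E_{z\sim D}\,\psi(q_i(z))=\log\frac1{D^N(B)}\le K.
\end{equation}

We define $\pi$ as follows. Draw the counts and the seed as under $\pi_0$. Then make the remaining choices with fresh independent randomness.
\begin{itemize}
\item Keep $S_i$ with probability $a(q_i(S_i))$.
\item Consider one of the $g_i$ pool points directly preceding $S_i$, and let $z$ be this point together with its true label. With probability $u(q_i(z))$, keep it and give it its true label. Otherwise discard it and give it a uniform label.
\item Let $O$ be the number of examples kept in the main list. Give the first $(n-O)_+$ reserve points their true labels, and the other reserve points uniform labels.
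\end{itemize}
Claim (i) holds by construction.

To prove (ii), reveal the main list one entry at a time, together with the decision made on that entry. Suppose that $S_1,\dots,S_{i-1}$ have appeared and $S_i$ has not. The geometric law is memoryless, and the past decisions depend only on revealed examples and independent coins. Thus the next entry is a fresh pool point, with law $D$, with probability $\tau$. Otherwise it is $S_i$, with law $q_iD$. By \eqref{eq:identities}, the conditional probability that the next entry is kept and equals $z$ is
\begin{equation}\label{eq:exact}
\Big(\tau\,u(q_i(z))+(1-\tau)\min\{q_i(z),\rho\}\Big)D(z)
=(1-\tau)\Big((\rho-q_i(z))_++\min\{q_i(z),\rho\}\Big)D(z)=\tau D(z).
\end{equation}
So each kept example in the main list has law $D$, conditionally on everything revealed before it. The same is true of each reserve point that is given to $A$. The first $n$ kept examples are therefore i.i.d.\ with law $D$. The seed plays no role in their construction, which proves (ii).

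Next we bound the number of reserve points that are used. Assign to each entry of the main list the value $\mathbf 1\{\text{it is kept}\}-\rho\,\mathbf 1\{\text{it comes from }S\}$. By \eqref{eq:exact}, this value has conditional mean $\tau-\rho(1-\tau)=0$. Its conditional second moment is at most $\tau+\rho^2(1-\tau)=\rho$. The values sum to $O-\rho N$, and the length of the main list is a stopping time with mean $(1+\rho)N$. Hence
\[
\E(O-\rho N)^2\le\rho(1+\rho)N\le4n.
\]
Now $n-O=(\rho N-O)-\eta n$, and $(x-b)_+\le x^2/(4b)$ for all real $x$ and $b>0$. It follows that
\begin{equation}\label{eq:reserve}
\E(n-O)_+\le1/\eta .
\end{equation}

To prove (iii), we apply the chain rule to the choices. The counts and the seed contribute nothing. By Lemma~\ref{lem:pointwise} and \eqref{eq:budget}, the decisions on the labeled examples contribute, in expectation,
\[
\sum_{i=1}^N\E\,\E_{z\sim D}\big[q_i(z)\,\kl(a(q_i(z))\|\rho)\big]\le\frac{2K}\eta .
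\]
A pool point of the main list that is kept with probability $u$ contributes $\kl(u\|\beta)+u\log|\Y|$ for its decision and its label together. The block preceding $S_i$ has mean length $\rho$. Its length and its points are independent of each other and of $S$. So these points contribute at most
\[
\rho\sum_{i=1}^N\E\,\E_{z\sim D}\left[\frac{4\Lambda\psi(q_i(z))}{\eta}+\kappa\eta\right]
\le\frac{4K\Lambda\rho}{\eta}+2n\kappa\eta\le\frac{4K\Lambda n}{t}+2\kappa t.
\]
By \eqref{eq:reserve}, the reserve contributes $\E(n-O)_+\log|\Y|\le\Lambda/\eta$. Adding the three contributions, and using $1/\eta=1+n/t$ and $K,\Lambda\ge1$, gives (iii).
\end{proof}

We now fix the remaining parameters:
\[
t=\left\lceil\sqrt{nK\Lambda/\kappa}\,\right\rceil,\qquad
\Delta=2K+\Lambda+11\sqrt{nK\Lambda\kappa},\qquad
\gamma=\frac\alpha{10},\qquad \lambda=\frac\Delta\gamma .
\]
Since $nK\Lambda/\kappa\ge1$, the bound in Lemma~\ref{lem:repair}(iii) is at most $\Delta$. Each pool will have $n_0=6n+\lceil3\log(1/\gamma)\rceil$ points. We have $\E(3/2)^{g_i}=(1-\rho/2)^{-1}\le e^\rho$, so the probability that such a pool is too short is
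\begin{equation}\label{eq:abort}
\Pr\Big[\sum_{i=1}^N g_i>n_0-n\Big]\le e^{2n}(2/3)^{n_0-n}\le\gamma .
\end{equation}

For a labeled sample $S$ and a pool $V$ of size $n_0$, let $h$ be the output of a trial and define
\[
F(S,V)=-\frac1\lambda\log\E_{\pi_0}e^{-\lambda L_D(h)}\ge0 .
\]
This is a soft minimum of the risk over trials. After averaging over the pool, it is bounded with high probability by essentially the \emph{expected} risk of $A$.

\begin{lemma}\label{lem:softmin}
With probability at least $1-\delta/4$ over $S\sim D^N$, we have $\E_VF(S,V)\le r_D+2\gamma$.
\end{lemma}

\begin{proof}
Let $B$ be the set of samples that violate the inequality, and suppose that $D^N(B)\ge\delta/4=e^{-K}$. Take $S$, $\overline V$, and $\pi$ from Lemma~\ref{lem:repair}, and let $V$ consist of the first $n_0$ instances of $\overline V$. By \eqref{eq:gibbs},
\[
F(S,V)\le\E_\pi L_D(h)+\KL(\pi\|\pi_0)/\lambda .
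\]
Unless $V$ is too short, the trial has the same output as with the infinite pool. By (i), (ii), and \eqref{eq:abort}, the first term therefore has expectation at most $r_D+\gamma$. By (iii), the second has expectation at most $\Delta/\lambda=\gamma$. Thus $\E F(S,V)\le r_D+2\gamma$. But $S\in B$ and $V$ is independent of $S$, so $\E F(S,V)>r_D+2\gamma$. This is a contradiction.
\end{proof}

It remains to find a hypothesis whose risk is close to the soft minimum. The soft minimum may be achieved by very rare trials with very low risk, so we penalize each trial according to its index. Put
\[
J=\left\lceil\frac{K(R+3\gamma)}\gamma\right\rceil,\qquad
W=\left\lceil(K+1)e^{\lambda(R+3\gamma)}\right\rceil,\qquad
\theta=\frac\gamma R,\qquad m=\left\lceil\frac{4\lambda}\theta\right\rceil .
\]

\begin{procedure}[Confidence boosting with guessed labels]\label{alg:boost}\leavevmode
\begin{enumerate}
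\item Draw a labeled sample $S$ of size $N$, and unlabeled pools $V_1,\dots,V_J$ of size $n_0$ each.
\item For each $i\in[J]$, run $W$ independent trials on $(S,V_i)$. Call their outputs $h_{i,1},\dots,h_{i,W}$.
\item Draw $m$ fresh labeled examples, and let $\widehat L$ be the empirical risk on them. Output a hypothesis $\widehat h=h_{i,j}$ that minimizes $\widehat L(h_{i,j})+p_j$, where $p_j=\log(16Jj^2/\delta)/(m\theta)$.
\end{enumerate}
\end{procedure}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Algorithm~\ref{alg:boost} does not depend on $D$. It uses $n+2t+m$ labeled examples, where $m=\lceil400\Delta/\kappa\rceil$, and $Jn_0$ unlabeled examples. These numbers obey the stated bounds. Write $r=r_D\le R$. We proceed in four steps, each failing with probability at most $\delta/4$.

First, by Lemma~\ref{lem:softmin}, we may assume that $\E_VF(S,V)\le r+2\gamma$.

Second, by Markov's inequality, each pool independently satisfies $F(S,V_i)\le r+3\gamma$ with probability at least $\gamma/(R+3\gamma)$. With probability at least $1-e^{-K}$, some pool does. Fix such an index $i$.

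Third, let $\xi_j=(K+1)\exp\big(\lambda(r+3\gamma-L_D(h_{i,j}))\big)$. Given $S$ and the pools, these variables are i.i.d., lie in $[0,W]$, and have mean at least $K+1$. Hence
\[
\sum_{j=1}^W\Pr[\xi_j\ge j]=\E\lfloor\xi_1\rfloor\ge K.
\]
By independence, some $j$ has $\xi_j\ge j$ with probability at least $1-e^{-K}$. For this $j$,
\begin{equation}\label{eq:goodtrial}
L_D(h_{i,j})+\frac{\log j}\lambda\le r+3\gamma+\frac{\log(K+1)}\lambda\le r+4\gamma .
\end{equation}

Fourth, apply \eqref{eq:chernoff} to every hypothesis $h_{i',j'}$ with $s=\log(16Jj'^2/\delta)$. The total failure probability is at most $(\delta/8)\sum_{j'\ge1}j'^{-2}\le\delta/4$. If none of these inequalities fails, the selection rule gives
\[
(1-\theta)L_D(\widehat h)\le\widehat L(h_{i,j})+p_j\le(1+\theta)L_D(h_{i,j})+2p_j .
\]
We have $K\ge\log 8$ and $J\le14KR/\alpha\le14K/\kappa$. Therefore
\[
\log(16J/\delta)=K+\log(4J)\le K+\log(14K)+\Lambda\le2\Delta .
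\]
Together with $m\theta\ge4\lambda$, this yields $2p_j\le\gamma+(\log j)/\lambda$. Using \eqref{eq:goodtrial}, $\theta\le1/10$, and $\theta r\le\gamma$, we conclude that
\[
L_D(\widehat h)\le\frac{(1+\theta)(r+4\gamma)+\gamma}{1-\theta}\le r+10\gamma=r+\alpha .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:efficient}
Lemmas~\ref{lem:pointwise} and \ref{lem:repair} hold for any $t\ge1$ and any $\kappa\in(0,1]$, with $\Lambda=\log(2|\Y|/\kappa)$. Let $\alpha=R=\varepsilon$, and run the trials with $\kappa=1/n$ and $t=\lceil n\log(2n|\Y|)\rceil$. Take $\Delta$ to be the bound in Lemma~\ref{lem:repair}(iii), which is now $O(\log(n|\Y|/\delta))$. Since $J\le14K$, the rest of the proof is unchanged. The resulting algorithm makes $(n|\Y|/\delta)^{O(1)}$ calls to $A$ and uses $O(n\log(n|\Y|)+\log(n|\Y|/\delta)/\varepsilon)$ labeled examples.
\end{remark}

\section{The construction}\label{sec:lower}

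We now prove Theorem~\ref{thm:lower}. The symbols $t$ and $N$ receive new values in this section. Put
\[
T=\min\left\{\sqrt{nK\Lambda/\kappa},\ nK\right\},\qquad w=\max\{R/2,\ 10\alpha\},\qquad\sigma=\frac{10\alpha}w\in(0,1].
\]
We first choose a small absolute constant $c_1$. We then take $c$ small in terms of $c_1$, so that $K$ and $\Lambda$ are as large as we need and $w\le1/2$. Checking the two cases in the definition of $w$ gives
\begin{equation}\label{eq:rate}
w\sigma=10\alpha,\qquad10\kappa\le w\sigma^2\le200\kappa .
\end{equation}
Each distribution below has a region of mass $w$ where a binary label is flipped with probability $(1-\sigma)/2$, and has no noise elsewhere. Thus $L_D^\star=(w-10\alpha)/2$ and $L_D^\star+\alpha\le R$. If $R\le20\alpha$, then $\sigma=1$ and there is no noise at all.

We first dispose of the case in which the term $K/\kappa$ dominates.

\begin{lemma}\label{lem:twopoint}
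Theorem~\ref{thm:lower} holds when $K/\kappa\ge c_1T$.
\end{lemma}

\begin{proof}
Take two instances. One has mass $1-w$ and label $0$. The other has mass $w$, and its label is $1$ with probability $(1+\sigma)/2$ under the first distribution and $(1-\sigma)/2$ under the second. A prediction at this instance other than the more likely label has excess risk at least $10\alpha$, with equality for the other binary label. By \eqref{eq:rate}, the Bhattacharyya coefficient $H=1-w+w\sqrt{1-\sigma^2}$ of the two distributions satisfies $e^{-400\kappa}\le H\le e^{-5\kappa}$.

With $n$ examples, maximum likelihood errs with probability at most $H^n\le e^{-5}$, so its expected excess risk is at most $\alpha$. With $N\le K/(1000\kappa)$ examples, Le Cam's inequality shows that any test errs under one of the two distributions with probability at least $H^{2N}/4\ge e^{-0.8K}/4>\delta$. Hence more than $K/(1000\kappa)$ examples are needed. Finally, the assumption of the lemma gives $K/\kappa\ge c_1^2n\min\{K,\Lambda\}\ge2000n$. Thus
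\[
\frac K{1000\kappa}\ge n+\frac K{2000\kappa}\ge n+c\left(T+\frac K\kappa\right).\qedhere
\]
\end{proof}

From now on, assume that $K/\kappa<c_1T$. Define
\[
t=\lceil c_1T\rceil,\qquad N=n+t,\qquad\mu=\frac{KN}{32t^2},\qquad b=\log\frac{|\Y|-1}\mu,\qquad\Gamma=\frac{b\mu nt}{N}=\frac{bKn}{32t}.
\]
Here $\mu$ will be the frequency of rare labels and $b$ the information carried by each. The quantity $\Gamma$ is the order of the information that an unlucky sample lacks.

\begin{lemma}\label{lem:parameters}
We have $\mu\le\kappa$, $b\ge\Lambda/2$, and
\[
\kappa t\le256c_1^2\,\Gamma,\qquad K\le128c_1^2\,\Gamma,\qquad\frac N{nK}\le\frac1K+2c_1 .
\]
\end{lemma}

\begin{proof}
Since $c_1T>K/\kappa\ge1$, we have $K/\kappa\le t\le2c_1T$. Using $n\ge1/\kappa$, we also have
\[
\frac{Kn}{t^2}\le\frac1{c_1^2}\max\left\{\frac\kappa\Lambda,\frac1{nK}\right\}\le\frac{\kappa}{c_1^2\min\{K,\Lambda\}}\le\kappa .
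\]
Thus $\mu=(K/t+Kn/t^2)/32\le\kappa$, and so $b\ge\Lambda-\log4\ge\Lambda/2$. It follows that $\Gamma\ge\Lambda Kn/(64t)$.

The bound $t^2\le4c_1^2nK\Lambda/\kappa$ now gives the first displayed inequality. Next, $T^2\le nK\Lambda/\kappa<c_1Tn\Lambda$ implies $t\le2c_1^2n\Lambda$, which gives the second. The third follows from $t\le2c_1nK$.
\end{proof}

We now define distributions $D_1,\dots,D_M$, where $M$ will be chosen later. An instance $x=(x_0,x_1,\dots,x_M)$ consists of a type $x_0\in\{\text{dense},\text{sparse}\}$ and coordinates $x_1,\dots,x_M\in\Y$. Let $\nu_{\text{dense}}$ be uniform on $\{0,1\}$. Let $\nu_{\text{sparse}}$ give mass $1-\mu$ to $0$ and mass $\mu/(|\Y|-1)$ to every other label.

Under the common marginal $P$, the type is dense with probability $w$, and the coordinates are i.i.d.\ from $\nu_{x_0}$. Under $D_s$, the label of a sparse instance is $x_s$. The label of a dense instance is $x_s$ with probability $(1+\sigma)/2$, and $1-x_s$ otherwise. The Bayes classifier for $D_s$ is $f_s(x)=x_s$.

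The excess risk of any classifier $h$ under $D_s$ is at least $\sigma P(x_0=\text{dense},\,h(x)\ne x_s)$. For $s\ne s'$, the excess risks of $h$ under $D_s$ and $D_{s'}$ therefore sum to at least $\sigma w/2=5\alpha$. Consequently,
\begin{equation}\label{eq:separated}
\text{a classifier has excess risk at most $2\alpha$ under at most one }D_s .
\end{equation}
On the other hand, the excess risk of $f_{s'}$ under $D_s$ is at most $5\alpha+2\mu\le7\alpha$.

Let $\overline D$ be the law of $(x,y)$ when $x\sim P$ and $y$ is drawn afresh from $\nu_{x_0}$. Define
\[
\iota_s(z)=\log\frac{D_s(z)}{\overline D(z)},\qquad I_k(s)=\sum_{i=1}^k\iota_s(z_i)
\]
for a sample $z_1,\dots,z_k$. Under $D_s$, the variable $\iota_s$ equals $\log(1\pm\sigma)$ on dense examples and $-\log(1-\mu)$ on sparse examples with label $0$. It equals $b$ on sparse examples with a nonzero label, which we call \emph{rare}.

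Let $D_s'$ be obtained from $D_s$ by lowering the probability that $x_s\ne0$ on a sparse instance from $\mu$ to $\mu(n/N)^2$, with the nonzero values remaining equally likely. The law of $\iota_s$ under $D_s$, and its law under $D_s'$, depend on neither $s$ nor $M$. The next lemma says that $N$ examples from $D'_s$ carry less information than $n$ examples from $D_s$.

\begin{lemma}\label{lem:information}
We have $\KL\big((D_s')^N\,\|\,D_s^N\big)\le K/4$ and
\[
0\le\E_{D_s'}I_N(s)\le\E_{D_s}I_n(s)-0.4\,\Gamma .
\]
The variances of $I_n(s)$ under $D_s$ and of $I_N(s)$ under $D_s'$ are both at most $10^{-4}\,\Gamma^2$.
\end{lemma}

\begin{proof}
Let $\zeta=1-(n/N)^2\le2t/N$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\KL\big((D_s')^N\,\|\,D_s^N\big)\le N\,\kl(\mu(1-\zeta)\|\mu)\le2N\mu\zeta^2\le8\mu t^2/N=K/4 .
\]

Conditioned on a dense example, $\iota_s$ has mean $\kl(\frac{1+\sigma}2\|\frac12)\in[0,\sigma^2]$. Its second moment is at most $2\sigma^2$, because $\log(1+\sigma)\le\sigma$ and $x\log^2x\le(1-x)^2$ on $[0,1]$. On sparse examples with label $0$, we have $0\le\iota_s\le2\mu$. In particular, $\E_{D_s'}I_N(s)\ge0$.

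By \eqref{eq:rate} and $\mu\le\kappa$, examples that are not rare contribute at most $202\kappa$ to $\E_{D_s}\iota_s$. Their contribution under $D_s'$ is larger by at most $2\mu^2\zeta$. The expected number of rare examples is $(1-w)\mu n$ among $n$ draws from $D_s$, and $(1-w)\mu n^2/N$ among $N$ draws from $D_s'$. Hence
\[
\E_{D_s'}I_N(s)-\E_{D_s}I_n(s)\le202\kappa t+2N\mu^2\zeta-(1-w)\Gamma\le206\kappa t-\Gamma/2 .
\]
By Lemma~\ref{lem:parameters}, this is at most $-0.4\,\Gamma$ when $c_1$ is small.

Bounding variances by second moments, we find that both variances are at most $n\mu b^2+404\kappa N$. By Lemma~\ref{lem:parameters},
\[
n\mu b^2=\frac{32N}{nK}\,\Gamma^2,\qquad
\kappa N\le256c_1^2\,\Gamma\,\frac Nt=\frac{256c_1^2}{b}\cdot\frac{32N}{nK}\,\Gamma^2 .
\]
Since $N/(nK)\le1/K+2c_1$, the last claim follows when $c_1$ and $c$ are small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
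By Lemma~\ref{lem:twopoint}, we may assume that $K/\kappa<c_1T$ and use the family above. Put
\[
v=\E_{D_s}I_n(s)-0.1\,\Gamma,\qquad M=\lfloor e^{v-4}\rfloor .
\]
Since $v\ge0.3\,\Gamma$ is large, we have $M\ge e^{v-5}$.

For the first claim, output $f_{s'}$ for the least $s'$ with $I_n(s')\ge v$, and output $f_1$ if there is none. Suppose that the true distribution is $D_s$. By Lemma~\ref{lem:information} and Chebyshev's inequality, $\Pr[I_n(s)<v]\le0.01$. For $s'\ne s$, the coordinate $x_{s'}$ is independent of the label given the type. Hence $\E e^{I_n(s')}=1$, and so $\Pr[I_n(s')\ge v]\le e^{-v}$. The expected excess risk is therefore at most $7\alpha(0.01+e^{-4})\le\alpha$.

For the second claim, consider any algorithm with at most $N$ labeled examples. We may assume that it receives exactly $N$. Unlabeled examples have the same law for every $s$, so we treat them as internal randomness. By \eqref{eq:separated}, the output determines an index $\widehat s$ that equals $s$ whenever the excess risk under $D_s$ is at most $2\alpha$.

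Let $E_s$ be the event that $I_N(s)\le v-0.2\,\Gamma$. Under $D_s'$, the mean of $I_N(s)$ is at most $v-0.3\,\Gamma$, so $E_s$ has probability at least $0.99$ by Chebyshev's inequality. By \eqref{eq:change} and Lemma~\ref{lem:information},
\[
\Pr_{D_s}[E_s]\ge\exp\left(-\frac{K/4+\log2}{0.99}\right)\ge e^{-K/2}.
\]
On the other hand, changing measure to $\overline D$ gives
\[
\frac1M\sum_{s=1}^M\Pr_{D_s}[\widehat s=s,\ E_s]
=\frac1M\sum_{s=1}^M\E_{\overline D}\left[e^{I_N(s)}\mathbf 1\{\widehat s=s,\ E_s\}\right]
\le\frac{e^{v-0.2\Gamma}}M\le e^{5-0.2\Gamma}\le e^{-K},
\]
where the last step uses Lemma~\ref{lem:parameters}. Thus for some $s$,
\[
\Pr_{D_s}[\widehat s\ne s]\ge e^{-K/2}-e^{-K}>4e^{-K}=\delta .
\]
More than $N\ge n+c_1T\ge n+c(T+K/\kappa)$ labeled examples are therefore necessary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Take $\alpha=R=\kappa=\varepsilon$. If $\Lambda/\varepsilon\le nK$, then $\Lambda/\varepsilon\le\sqrt{nK\Lambda/\varepsilon}\le nK$. The upper bound then follows from Theorem~\ref{thm:upper}, with the pools sampled from the known marginal.

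Otherwise the minimum equals $nK$, and we use the classical conversion. By Markov's inequality, each of $\lceil3K\rceil$ independent runs has error at most $3\varepsilon/2$ with probability at least $1/3$. So one of them does with probability at least $1-\delta/4$. By \eqref{eq:chernoff} with a small constant $\theta$, validation on $O(K/\varepsilon)$ examples then selects a hypothesis with error at most $2\varepsilon$, except with probability $\delta/2$.

The reverse inequality is the noiseless case of Theorem~\ref{thm:lower}. In the last statement, the upper bound follows from $\sqrt{nK\Lambda/\varepsilon}\le\sqrt\Lambda\,(n+K/\varepsilon)$. For the lower bound, take $\delta=\varepsilon$, so that $K=\Lambda$, and take $n=\lceil K/\varepsilon\rceil$. The minimum is then of order $n\sqrt\Lambda$, while $m_{\E}(\varepsilon)+\log(1/\delta)/\varepsilon\le2n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unlabeled}]
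Let $N=\lfloor n\log(1/\delta)/12\rfloor$ and $M=2^{N+1}$. The instance space is the disjoint union of $[M]$, $\{0,1\}^M$, and one dummy point. Under $D_s$, the instance is $s$ with probability $3/n$, a uniform $x\in\{0,1\}^M$ with probability $10\varepsilon$, and the dummy point otherwise. The label is $x_s$ in the second case and $0$ in the other two.

Consider the algorithm that outputs the correct classifier if the instance $s$ appears, and the zero function otherwise. With $n$ examples, its expected error is at most $5\varepsilon e^{-3}\le\varepsilon$.

Now let $s$ be uniform, and consider any algorithm that sees at most $N$ examples in total. With probability at least $(1-3/n)^N\ge e^{-6N/n}\ge\sqrt\delta$, the instance $s$ does not appear. On this event, the instances are independent of $s$. Given the instances and the seed, the output depends only on the labels, so it takes at most $2^N$ values. Any two targets disagree on a part of $\{0,1\}^M$ of mass $5\varepsilon$, so each output has error at most $2\varepsilon$ for at most one $s$. The failure probability is thus at least $\sqrt\delta\,(1-2^N/M)=\sqrt\delta/2>\delta$.
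\end{proof}

{\footnotesize
\begin{thebibliography}{ADDST24}

\bibitem[ACSZ23a]{ACSZ23a}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. \emph{COLT}, 2023. arXiv:2212.09270.

\bibitem[ACSZ23b]{ACSZ23b}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023. arXiv:2304.09167.

\bibitem[ADDST24]{ADDST24}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H.~Teng. Regularization and optimal multiclass learning. \emph{COLT}, 2024.

\bibitem[BI91]{BI91}
G.~M.~Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86(2), 1991.

\bibitem[BLL09]{BLL09}
N.~H.~Bshouty, Y.~Li, and P.~M.~Long. Using the doubling dimension to analyze the generalization of learning algorithms. \emph{Journal of Computer and System Sciences}, 75(6), 2009.

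\bibitem[Cat07]{Cat07}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

\bibitem[DKY25]{DKY25}
S.~Dughmi, Y.~H.~Kalayci, and G.~York. Is transductive learning equivalent to PAC learning? \emph{ALT}, 2025. arXiv:2405.05190.

\bibitem[Han16]{Han16}
S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[HKLM22]{HKLM22}
M.~Hopkins, D.~M.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.

\bibitem[HKLW91]{HKLW91}
D.~Haussler, M.~Kearns, N.~Littlestone, and M.~K.~Warmuth. Equivalence of models for polynomial learnability. \emph{Information and Computation}, 95(2), 1991.

\bibitem[HLW94]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.

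\bibitem[Mar86]{Mar86}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3), 1986.

\bibitem[MQZ26]{MQZ26}
M.~E.~Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem[MVZ21]{MVZ21}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy. Distribution-free robust linear regression. \emph{Mathematical Statistics and Learning}, 4, 2021.

\bibitem[PPV10]{PPV10}
Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Transactions on Information Theory}, 56(5), 2010.

\bibitem[Tal95]{Tal95}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81, 1995.

\bibitem[VH94]{VH94}
S.~Verd\'u and T.~S.~Han. A general formula for channel capacity. \emph{IEEE Transactions on Information Theory}, 40(4), 1994.

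\bibitem[War04]{War04}
M.~K.~Warmuth. The optimal PAC algorithm. \emph{COLT}, 2004.

\end{thebibliography}
}

\end{document}
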